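# A One-Step Proof of Noise Robustness for Bounded and Generalized Jensen-Shannon Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Englesson and Azizpour showed that a loss whose sum over labels lies in an interval $[B_L,B_U]$ is approximately robust to symmetric label noise, in both clean and noisy risk. We obtain all four inequalities of their theorem, with the same hypotheses and constants, from one displayed line: the two risk gaps are nonnegative, and a weighted sum of them is bounded. The longer part of their analysis finds $B_L$ and $B_U$ for the generalized Jensen-Shannon (GJS) loss. We replace it with a comparison to an affine loss, which needs only convexity in one variable and allows arbitrary weights.

## 1 Introduction

A loss whose sum over the labels is constant has the same risk minimizers with and without symmetric label noise [2]. The main theorem of Englesson and Azizpour [1, Theorem 1], extending Zhang and Sabuncu [3], quantifies what remains when the sum is only bounded. Our proof rests on two observations.

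Observation I: *The law of a noisy label is a constant plus a point mass at the clean label* [2].

Observation II: *Switching from the clean minimizer to the noisy one moves the two risks in opposite directions.*

When Observation I is applied to the difference between the two minimizers' losses, Observation II makes the two risk gaps add. They can therefore be bounded together. The contributions are:

- We prove the main theorem of [1] in one step, without estimating the risk of any individual classifier.
- We verify its hypothesis for GJS by a different argument, which avoids optimizing over a product of simplices.
- We recover the remaining robustness and limit results of [1] from the same calculations, with a better constant for asymmetric noise.

## 2 Robustness from a Single Comparison

This section fixes the setting, states the main theorem, and then specializes it to GJS. All proofs are in Appendix A, and none invokes a result from the cited papers. The proof of the main theorem, in Appendix A.1, is independent of the others.

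### 2.1 Background & Motivation

**Classification.** Let $(x,y)\sim\mathcal D$ with $y\in\{1,\dots,K\}$ and $K\ge2$, and let $e^{(i)}$ be the $i$th unit vector. A classifier $f\in\mathcal F$ incurs a real loss $\mathcal L(e^{(i)},x,f)$ when $x$ is labeled $i$. The loss may use predictions on several random perturbations of the input, whose randomness we regard as part of $x$.

**Noisy Labels.** Under symmetric noise of rate $\eta$, given $(x,y)$, the observed label $\tilde y$ equals $y$ with probability $1-\eta$ and each other class with probability $\eta/(K-1)$. The clean and noisy risks are
$$R(f)=\mathbb E[\mathcal L(e^{(y)},x,f)],\qquad R^\eta(f)=\mathbb E[\mathcal L(e^{(\tilde y)},x,f)].$$
As in [1], they are understood to be finite and to have minimizers $f^*$ and $f^*_\eta$ in $\mathcal F$.

**Motivation.** The theorem concerns only differences between $f^*$ and $f^*_\eta$. We therefore subtract first and take expectations afterwards.

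### 2.2 Definitions

**Differences and gaps.** Put
$$d_i=\mathcal L(e^{(i)},x,f^*)-\mathcal L(e^{(i)},x,f^*_\eta).$$
The noisy and clean gaps are
$$G_\eta=R^\eta(f^*)-R^\eta(f^*_\eta)=\mathbb E[d_{\tilde y}],\qquad G=R(f^*_\eta)-R(f^*)=-\mathbb E[d_y].$$

**Jensen-Shannon losses.** Let $h(t)=-t\log t$ with $h(0)=0$, and let $H(v)=\sum_i h(v_i)$ for any nonnegative vector $v$. Fix $M\ge2$ and positive weights $\pi_1,\dots,\pi_M$ with sum one. Write $\alpha=\pi_1$, $\beta=1-\alpha$ and $Z=h(\beta)$. Sums over $j$ always run from $2$ to $M$.

For probability vectors $P=(p^{(2)},\dots,p^{(M)})$, the loss of [1] is
$$\mathcal L_{\rm GJS}(e^{(k)},P)=\frac1Z\Big[H\Big(\alpha e^{(k)}+\sum_j\pi_jp^{(j)}\Big)-\sum_j\pi_jH(p^{(j)})\Big].$$
The case $M=2$ is $\mathcal L_{\rm JS}$.

### 2.3 Noise Robustness

**Theorem 1** ([1, Theorem 1]). *Let the noise be symmetric with $\eta<\frac{K-1}{K}$. Suppose that $B_L\le\sum_{i=1}^K\mathcal L(e^{(i)},x,f)\le B_U$ for all $x$ and $f$. Then*
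$$0\le R^\eta(f^*)-R^\eta(f^*_\eta)\le\frac{\eta(B_U-B_L)}{K-1},\qquad-\frac{\eta(B_U-B_L)}{K-1-\eta K}\le R(f^*)-R(f^*_\eta)\le0.$$

Write $W=B_U-B_L$, $a=\eta/(K-1)$ and $c=1-Ka>0$. The proof shows directly that
$$G_\eta+c\,G\le aW. \tag{1}$$
Both terms on the left are nonnegative, so each is at most $aW$. This is the theorem.

**Remark 1.** *For every $t\in[0,aW/c]$, some problem satisfying the hypotheses has $G=t$ and equality in (1). In particular, neither constant in Theorem 1 can be improved.*

Theorem 2 in Appendix A.2 treats asymmetric noise in the same way. Next, we find $B_L$ and $B_U$ for GJS.

### 2.4 GJS's Connection to Affine Losses

For $s>0$, define
$$g_s(t)=h(\alpha+st)-h(st),\qquad 0\le t\le1.$$
Let $\bar p=\sum_j\pi_jp^{(j)}/\beta$ be the mean prediction, and let $I=H(\bar p)-\sum_j\pi_jH(p^{(j)})/\beta$. Concavity and nonnegativity of entropy give $0\le I\le\log K$.

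**Proposition 1.** *We have*
$$\mathcal L_{\rm JS}(e^{(k)},p)=1+\frac{g_\beta(p_k)}Z,\qquad \mathcal L_{\rm GJS}(e^{(k)},P)=\mathcal L_{\rm JS}(e^{(k)},\bar p)+\frac{\beta I}Z.$$

The second formula is [1, Proposition 2]. Its last summand is the consistency term, which does not depend on the label.

**Proposition 2.** *Let $\gamma_j=h(\alpha)+h(\pi_j)-h(\alpha+\pi_j)$. Then*
$$Z\,\mathcal L_{\rm GJS}(e^{(k)},P)\le H(\pi)-\sum_j\gamma_j\,p^{(j)}_k, \tag{2}$$
*with equality when the predictions are distinct unit vectors. Moreover,*
$$K+\frac{K g_\beta(1/K)}Z\;\le\;\sum_{k=1}^K\mathcal L_{\rm GJS}(e^{(k)},P)\;\le\;\frac{KH(\pi)-\sum_j\gamma_j}Z. \tag{3}$$
*The lower bound is attained when all predictions are uniform. If $M\le K+1$, the upper bound is attained at $P=(e^{(1)},\dots,e^{(M-1)})$.*

The attainment statements show that these are exactly the constants of [1, Proposition 3]. The right side of (2) is an affine loss with a constant label sum, like the mean absolute error (MAE), so no maximization is needed.

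**Remark 2** ([1, Proposition 1 and Remark 1]). *As $\pi_1\to0$, $\mathcal L_{\rm JS}(e^{(k)},p)$ tends to the cross entropy $-\log p_k$. As $\pi_1\to1$, $\mathcal L_{\rm GJS}(e^{(k)},P)$ tends uniformly to $1-\bar p_k=\frac12\|e^{(k)}-\bar p\|_1$, so its label sum tends uniformly to $K-1$.*

Finally, let $W_{\rm JS}$ be the width of the interval (3) for $M=2$ and the same $\pi_1$.

**Proposition 3** (cf. [1, Proposition 4]). *If the expected consistency term of $f^*$ is at most that of $f^*_\eta$, then Theorem 1 holds for GJS with $W_{\rm JS}$ in place of $B_U-B_L$. Under the hypotheses of Theorem 2, GJS satisfies the JS bound $G_\eta\le W_{\rm JS}\mathbb E[\lambda_y]$, and the consistency assumption holds automatically.*

## 3 Related Works

The closest works study *losses with constant or bounded label sums*. Robustness of the former was established for two classes in [4, 5] and for $K$ classes by Ghosh et al. [2]. Observation I is the identity underlying their proof. They also use pointwise loss differences for non-uniform noise, and our identity (5) with $\lambda_y=\eta_{yy}$ is their device for class-conditional noise. Zhang and Sabuncu [3] allowed a bounded sum for generalized cross entropy, and [1] stated the result for general losses. Inequality (1) occurs, rearranged, as an intermediate line in [1], where its clean term is then discarded.

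Later *excess risk bounds* include versions of the clean-risk half of Theorem 1 for clipped logits [6] and for variation-bounded losses [7]. The latter work controls $W$ through the slopes of the loss. Lemire Paquin et al. [8] describe symmetric noise as a mixture with uniform labels, and split any loss into a symmetric part and a label-independent part.

On the *information-theoretic* side, the GJS divergence is due to Lin [9]. The classical upper bound $H(\pi)$ has been refined using total variation [10] and pairwise relative entropies [11]. Inequality (2) is an elementary refinement for the case where one distribution is a label. The decomposition in Proposition 1 is an instance of the chain rule for mutual information. The product rule for $h$ that we use also appears in [1].

## 4 Comparison of the Proofs

**What is removed from the proof of Theorem 1?** The proof in [1] follows [2] in expanding the noisy risk of an arbitrary classifier. It then bounds that risk from above and below, applies the bounds to the two minimizers, and subtracts. The lower bound on $R(f^*)-R(f^*_\eta)$ is left implicit. Here there are no intermediate risk estimates. The hypothesis is used once, and both halves of the theorem are read from line (4).

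**What is removed from its application to GJS?** For the lower bound, [1] uses an $f$-divergence representation, strict convexity, permutation invariance and uniqueness of the minimizer. We use Jensen's inequality once.

For the upper bound, [1] uses joint convexity on a product of simplices, reduces to its extreme points, and compares those by two further entropy inequalities. We use subadditivity and a chord, both in one variable. The final comparison in [1] also relies on $\pi_2=\dots=\pi_M$, which our argument does not need.

## 5 Limitations & Future Directions

For Theorem 1 alone, the gain is modest. The earlier proof was already short, and ours uses the same noise identity more economically rather than introducing a new principle. The larger saving is in verifying the hypothesis for GJS. We know of no shorter proof of the full theorem, but our line-by-line comparison covers [1] and [2], not the appendix proofs of the variants in [3, 6, 7].

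Remark 1 establishes sharpness over all losses. We do not determine the largest gaps that GJS itself can produce.

## 6 Final Remarks

Under symmetric noise, a weighted sum of the clean and noisy gaps is controlled by the range of the label sum, and this single bound contains the main theorem of [1]. For GJS, that range is determined by the convex functions $g_s$ of one variable.

## A Proofs

### A.1 Symmetric Noise

**Proof of Theorem 1.** With $a=\eta/(K-1)$ and $c=1-Ka>0$, the noise law is $\Pr(\tilde y=i\mid x,y)=a+c\,\mathbf 1[i=y]$. Hence
$$G_\eta+c\,G=\mathbb E[d_{\tilde y}-c\,d_y]=a\,\mathbb E\Big[\sum_{i=1}^K d_i\Big]\le a(B_U-B_L). \tag{4}$$
Both gaps are nonnegative because $f^*_\eta$ and $f^*$ are minimizers. So $G_\eta$ and $cG$ each lie in $[0,a(B_U-B_L)]$. Since $a/c=\eta/(K-1-\eta K)$, these are the four claimed inequalities. ∎

**Proof of Remark 1.** Take one input, with clean label $1$, and $\mathcal F=\{f_0,f_1\}$. Let the losses of $f_0$ and $f_1$ on the $K$ labels be $(0,B_U,0,\dots,0)$ and $(t,B_L-t,0,\dots,0)$. Then
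$$R(f_1)-R(f_0)=t\ge0,\qquad R^\eta(f_0)-R^\eta(f_1)=aW-ct\ge0.$$
We may therefore take $f^*=f_0$ and $f^*_\eta=f_1$. These losses are nonnegative whenever $B_L\ge t$. ∎

### A.2 Asymmetric Noise

Let $\Pr(\tilde y=i\mid x,y)=\eta_{yi}$. Following [1], consider losses $\mathcal L(e^{(i)},P)$ such that:

1. $\mathcal L(e^{(i)},P)=0$ exactly when all predictions equal $e^{(i)}$;
2. $0\le\mathcal L\le C_1$;
3. $\mathcal L(e^{(i)},P)=C_2$ when all predictions equal one unit vector other than $e^{(i)}$.

**Theorem 2.** *Suppose that such a loss has label sums in an interval of width $W$, and that $R(f^*)=0$. For any numbers $\lambda_y$ with $\max_{i\ne y}\eta_{yi}\le\lambda_y\le\eta_{yy}$,*
$$0\le G_\eta\le W\,\mathbb E[\lambda_y]+(C_1-C_2)\,\mathbb E\Big[\sum_{i\ne y}(\lambda_y-\eta_{yi})\Big].$$

The choice $\lambda_y=\eta_{yy}$ gives [1, Theorem 2], and smaller choices improve it. The statement there prints $R^\eta(f^*)=0$, whereas its proof uses the weaker assumption $R(f^*)=0$ adopted here.

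**Proof of Theorem 2.** Subtracting $\lambda_y$ from each noise probability gives
$$\sum_i\eta_{yi}d_i=\lambda_y\sum_i d_i+(\eta_{yy}-\lambda_y)d_y+\sum_{i\ne y}(\lambda_y-\eta_{yi})(-d_i). \tag{5}$$
All coefficients on the right are nonnegative. Since $R(f^*)=0$, all predictions of $f^*$ equal $e^{(y)}$ almost surely. Thus $d_y\le0$ and $-d_i\le C_1-C_2$ for $i\ne y$. Also, $\sum_i d_i\le W$. Substituting and taking expectations gives the upper bound. The lower bound is the minimality of $f^*_\eta$. ∎

### A.3 Bounds for GJS

We need two facts about $g_s$. First, it is continuous on $[0,1]$, and its derivative $s\log\frac{st}{\alpha+st}$ is negative and increasing for $t>0$. So $g_s$ is decreasing and convex.

Second, $h(st)=t\,h(s)+s\,h(t)$ gives $H(sp)=h(s)+sH(p)$ for a probability vector $p$. Adding $\alpha e^{(k)}$ to $sp$ changes only coordinate $k$, so
$$H(\alpha e^{(k)}+sp)-sH(p)=h(s)+g_s(p_k). \tag{6}$$

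**Proof of Proposition 1.** The first formula is (6) with $s=\beta$. For the second, add and subtract $\beta H(\bar p)$ inside the bracket defining $\mathcal L_{\rm GJS}$. ∎

**Proof of Proposition 2.**

**Lower bound:** Proposition 1, $I\ge0$ and Jensen's inequality give
$$Z\sum_k\mathcal L_{\rm GJS}(e^{(k)},P)\ge KZ+\sum_k g_\beta(\bar p_k)\ge KZ+Kg_\beta(1/K).$$
Both steps are equalities when all predictions are uniform.

**Upper bound:** For $b\ge0$, the function $v\mapsto h(b+v)-h(b)$ is concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Apply this in each coordinate $i$, with $b=\alpha e^{(k)}_i$ and summands $\pi_jp^{(j)}_i$, and add over $i$:
$$H\Big(\alpha e^{(k)}+\sum_j\pi_jp^{(j)}\Big)-h(\alpha)\le\sum_j\Big[H(\alpha e^{(k)}+\pi_jp^{(j)})-h(\alpha)\Big].$$
By convexity, $g_{\pi_j}$ lies below its chord on $[0,1]$, that is, $g_{\pi_j}(t)\le h(\alpha)-\gamma_jt$. Subtracting $\sum_j\pi_jH(p^{(j)})$ from the last display and using (6), we get
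$$Z\,\mathcal L_{\rm GJS}(e^{(k)},P)\le h(\alpha)+\sum_j\Big[h(\pi_j)+g_{\pi_j}(p^{(j)}_k)-h(\alpha)\Big]\le H(\pi)-\sum_j\gamma_jp^{(j)}_k.$$
This is (2), and summing over $k$ gives the upper bound in (3).

For distinct unit vectors, each coordinate has at most one nonzero summand, and every $p^{(j)}_k$ is an endpoint of $[0,1]$. Both inequalities are then equalities. ∎

### A.4 Limits and the Consistency Term

**Proof of Remark 2.** Put $t=\bar p_k$. Proposition 1 and $h(\beta t)=tZ+\beta h(t)$ give
$$\mathcal L_{\rm GJS}(e^{(k)},P)=1-t+\frac{h(\alpha+\beta t)-\beta h(t)+\beta I}{Z}. \tag{7}$$
Since $0\le h(u)\le1-u$ on $[0,1]$, both $h(\alpha+\beta t)$ and $\beta h(t)$ lie in $[0,\beta]$. The fraction therefore has absolute value at most $(1+\log K)/\log(1/\beta)$. This proves the uniform limit as $\alpha\to1$.

For the other limit, let $M=2$, so that $I=0$. Note that $Z/\alpha\to1$ as $\alpha\to0$. If $t>0$, the numerator in (7) vanishes at $\alpha=0$, where its derivative in $\alpha$ is
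$$(1-t)h'(t)+h(t)=-\log t-(1-t).$$
The loss thus tends to $-\log t$. If $t=0$, the fraction is $h(\alpha)/Z$, which tends to $+\infty$. ∎

**Proof of Proposition 3.** By Proposition 1, $d_i=d_i'+\delta$, where $d_i'$ is the difference of the JS terms and $\delta$ is the difference of the consistency terms. Proposition 2 gives $\sum_i d_i'\le W_{\rm JS}$.

**Symmetric noise:** The assumption says that $\mathbb E[\delta]\le0$. Hence $\mathbb E[\sum_i d_i]\le W_{\rm JS}$, which we substitute into (4).

**Asymmetric noise:** GJS satisfies condition 1 of Appendix A.2 by strict concavity of entropy. It satisfies condition 2 with $C_1=H(\pi)/Z$, by concavity and (2), since $\gamma_j=g_{\pi_j}(0)-g_{\pi_j}(1)\ge0$. Direct substitution gives condition 3 with $C_2=(h(\alpha)+h(\beta))/Z$. For JS we have $C_1=C_2$, so its bound in Theorem 2 is $W_{\rm JS}\mathbb E[\lambda_y]$.

Now $R(f^*)=0$ forces all predictions of $f^*$ to equal $e^{(y)}$ almost surely. Its consistency term vanishes, so $\delta\le0$. Because $g_\beta$ is decreasing, $d_y'\le0$ and $d_i'\ge0$ for $i\ne y$. Applying (5) to $d'$ yields
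$$G_\eta\le\mathbb E[d'_{\tilde y}]\le W_{\rm JS}\,\mathbb E[\lambda_y].\qquad∎$$
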